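# Solving Regularized Linear Systems in Few Passes: Nearly Matching Bounds from Higher-Order Effective Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized Nyström preconditioning solves a regularized psd system $(A+\mu I)x=b$ in few passes over $A$, using a sketch whose size is proportional to the effective dimension. This paper determines how far the number of matrix–vector products (matvecs) can be reduced. We work in exact arithmetic and take the worst case over matrices whose eigenvalues lie below a given profile $\lambda_1\ge\lambda_2\ge\cdots$.

With $r$ passes, the governing quantity is $d=\sum_j\min\{1,(\lambda_j/\tau)^{2r}\}$, where the threshold $\tau$ encodes the accuracy. Let $\rho(\tau)$ be the conjugate gradient rate for condition number $1+\tau/\mu$. A block Krylov solver reaches relative residual $O(\rho(16\tau)^r)$ with $2r-1$ passes and $O(d+r)$ matvecs, or with $r$ passes and $O(rd+r)$ matvecs. Conversely, if $\lambda_{r+2}\ge\max\{\mu,\tau\}$, every randomized algorithm with $r$ passes and at most $cd$ matvecs has worst-case residual at least $c\rho(c\tau)^r$, where $c>0$ is an absolute constant.

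It follows that $r$ passes reach every accuracy at a dimension-free cost exactly when $\sum_j\lambda_j^{2r}<\infty$. The upper bound rests on an estimate for random block Krylov spaces that permits small blocks and requires no spectral gaps.

## 1. Motivation

In an 1823 letter to Gerling, Gauss recommended iteration over elimination [8]:

> "The indirect procedure can be done while half asleep, or while thinking about other things."

The steps are easy, but each must wait for the one before it. When a matrix sits in slow memory or is spread over many machines, the number of sequential accesses can matter as much as the amount of arithmetic.

Frangella, Tropp, and Udell [9] showed that one batch of random matvecs can replace most of the sequential steps. Their Nyström preconditioned conjugate gradient method (Nyström PCG) uses a batch proportional to the effective dimension. They also analyzed a one-pass method, Nyström sketch-and-solve, whose guarantee calls for a much larger batch. We ask what the best possible algorithm can achieve with a given number of passes.

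### 1.1. The problem

We wish to solve
$$
(A+\mu I)x=b,\qquad A\in\mathbb R^{n\times n}\text{ symmetric positive semidefinite (psd)},\quad \mu>0. \tag{1.1}
$$
An algorithm receives $b$ and $\mu$. In one *pass*, it selects a matrix $V$ and obtains $AV$, at a cost of one matvec per column. The selection may depend on earlier passes and on random choices. All other computation is free, and the output $\hat x$ may be any vector.

A *profile* is a nonzero sequence $\lambda_1\ge\dots\ge\lambda_n\ge0$. A psd matrix is *admissible* if $\lambda_j(A)\le\lambda_j$ for every $j$. Define $\mathcal E(r,m)$ as the infimum of those $\epsilon$ for which some algorithm, using at most $r$ passes and $m$ matvecs, satisfies
$$
\mathbb P\big\{\|b-(A+\mu I)\hat x\|\le\epsilon\|b\|\big\}\ge\tfrac12
\quad\text{for every admissible $A$ and every $b$.}
$$
The algorithm may know the profile.

### 1.2. Guarantees

For $p>0$, define the *effective dimension of order $p$* by
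$$
d_p(\tau)=\sum_{j=1}^n\min\{1,(\lambda_j/\tau)^p\}.
$$
The usual effective dimension $d_{\rm eff}(\mu)=\sum_j\lambda_j/(\lambda_j+\mu)$ is within a factor of two of $d_1(\mu)$. As $p$ grows, $d_p(\tau)$ decreases to the number of $\lambda_j$ that are at least $\tau$. We also need the rate
$$
\rho(\tau)=\frac{\sqrt{1+\tau/\mu}-1}{\sqrt{1+\tau/\mu}+1}.
$$
If every eigenvalue above $\tau$ could be removed for free, $r$ Krylov steps would give a residual of at most $2\rho(\tau)^r$. Our main result identifies the price of this performance.

**Theorem 1.1 (Passes versus matvecs).** *There is an absolute constant $c\in(0,1)$ with the following property. Fix a profile, numbers $\mu,\tau>0$, and an integer $r\ge1$. Set $d=d_{2r}(\tau)$.*

1. *For every integer $t$ with $1\le t\le r$,*
$$
\mathcal E\big(r+t-1,\ 108\,rd/t+24r\big)\le 5\,\rho(16\tau)^r .
$$
2. *If $\lambda_{r+2}\ge\tau$ and $1\le m\le cd$, then*
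$$
\mathcal E(r,m)\ge c\,\min\{1,\lambda_{r+2}/\mu\}\,\rho(c\tau)^r .
$$

With $t=r$, the two bounds agree up to a factor of two in the passes and absolute constants in the matvecs, the threshold, and the residual. Here the minimum in part 2 equals one when $\lambda_{r+2}\ge\mu$. Otherwise it is at least $\rho(c\tau)$, which amounts to one more pass. With $t=1$, the pass counts agree exactly, and the matvec counts differ by a factor $O(r)$.

The hypothesis $\lambda_{r+2}\ge\tau$ excludes only an easy case. If it fails, at most $r+1$ eigenvalues exceed $\tau$. Multiply a Chebyshev polynomial for $[0,\tau]$ by linear factors vanishing at these eigenvalues. This classical construction shows that MINRES reaches residual $2\rho(\tau)^r$ with $2r+1$ matvecs in total.

### 1.3. Example: Polynomial decay

Take $\lambda_j=j^{-\alpha}$ with $0<\alpha<1$. Fix $r$, a regularization parameter $\mu\le\lambda_{r+2}$, and a sufficiently small accuracy. As $n\to\infty$, the sketch size prescribed in [9] grows like $n^{1-\alpha}$. By Corollary 5.1 below, the optimal number of matvecs for $r$ passes has order
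$$
n^{1-2\alpha r}\ \text{ if }2\alpha r<1,\qquad \log n\ \text{ if }2\alpha r=1,\qquad 1\ \text{ if }2\alpha r>1 .
$$
For $\alpha=1/5$, the effective dimension has order $n^{4/5}$. The optimal costs for one, two, and three passes have orders $n^{3/5}$, $n^{1/5}$, and $1$.

### 1.4. Comparison to prior work

Table 1 compares our guarantees with those of [9].

**Table 1.** *Guarantees for accuracy $\epsilon\le1/2$, with $L=\log(1/\epsilon)$. The results of [9] concern the error in the solution, while ours concern the residual. Corollary 2.3 also gives the last row in the energy norm.*

| Method | Passes | Matvecs |
|---|---|---|
| Nyström sketch-and-solve [9] | $1$ | $O(d_1(\epsilon\mu)+1)$ |
| This work | $1$ | $O(d_2(\epsilon\mu)+1)$ |
| Nyström PCG [9] | $O(L)$ | $O(d_1(\mu)+L)$ |
| This work | $O(L)$ | $O(d_{2L}(\mu)+L)$ |

The closest upper bounds are due to Chen, Huber, Lin, and Zaid [4]. They proposed running block CG on $b$ together with random vectors, and we use their search space. Their Theorem 4.2 requires a block wider than the number of deflated eigenvalues, so this number multiplies the pass count in the total cost. Their Theorem 4.3 allows small blocks, but it depends logarithmically on $n$ and on the smallest gap between the leading eigenvalues. Our bound has neither dependence.

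Randomized lower bounds for linear systems appear in [1, 2, 7, 15]. In particular, Dereziński, Epperly, and Meyer [7] proved that positive definite systems with condition number $\kappa$ require $\Omega(\sqrt\kappa\log(1/\epsilon))$ matvecs in high dimension. They also gave a bound that accounts for large outliers. Bounds on the total count alone cannot show the cost of limiting the passes, because they must also hold for fully sequential CG.

The need for adaptivity has been studied for principal component analysis [16] and for matrix recovery from linear measurements [11]. We are not aware of an earlier lower bound for (1.1) that relates passes and matvecs for an arbitrary profile.

### 1.5. Roadmap

Section 2 studies random block Krylov spaces. Section 3 presents the solver and proves the upper bound. Section 4 proves the lower bound, and Section 5 derives consequences. The appendices prove the supporting results.

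### 1.6. Notation

We write $A_\mu=A+\mu I$ and $x_\star=A_\mu^{-1}b$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|u\|_M^2=u^TMu$. The Chebyshev polynomial of degree $r$ is $T_r$. The letters $c,C$ denote positive absolute constants whose values may change.

By scaling, we take $\mu=1$ in proofs. Then $\rho(\tau)^{-1}=(\sqrt{1+1/\tau}+\tau^{-1/2})^2$, which gives
$$
\begin{gathered}
\tfrac12\rho(\tau)^{-r}\le T_r(1+2/\tau)\le\rho(\tau)^{-r},\qquad
\rho(\tau)^{-2}\ge1+4\tau^{-1/2}+\tau^{-2},\\
e^{-2/\sqrt\tau}\le\rho(\tau)\le\tau/4,\qquad \rho(\tau)\ge\min\{1,\tau\}/6 .
\end{gathered}\tag{1.2}
$$

## 2. Random block Krylov spaces

### 2.1. Interpolation without spectral gaps

A Krylov space with block size $w$ and depth $t$ has $wt$ generators. We might hope that it represents any vector in a $k$-dimensional invariant subspace once $wt\gg k$. This fails when an eigenvalue has multiplicity greater than $w$. When eigenvalues merely cluster, the coefficients can be enormous.

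A linear solver needs less, because it may first multiply the target by a residual polynomial. The next result shows that one polynomial of degree less than $t$ repairs all clusters simultaneously.

**Lemma 2.1 (Gap-free interpolation).** *Let $\Xi=\operatorname{diag}(\xi_1,\dots,\xi_k)$ be real. Fix $y\in\mathbb R^k$ with $y_j=0$ whenever $\xi_j<1$. Let $w,t$ be positive integers with $wt\ge6k$, and let $G\in\mathbb R^{k\times3w}$ be standard normal.*

*There are a real polynomial $q$ of degree less than $t$ and vectors $c_0,\dots,c_{t-1}\in\mathbb R^{3w}$, all depending on $G$, such that almost surely*
$$
q(0)=1,\qquad \max_{[0,1]}|q|\le1,\qquad \sum_{i<t}\Xi^iGc_i=q(\Xi)y .
$$
*Moreover,*
$$
\mathbb E\sum_{i<t}\|c_i\|^2\le\frac{2\cdot9^{t-1}}{w}\|y\|^2 .
$$

Appendix A.1 contains the proof. The numbers $\xi_j$ may coincide, and they may be arbitrarily large.

### 2.2. Approximating the solution

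For a test matrix $\Omega$, set
$$
\mathcal K_R=\operatorname{range}\,[\,b,\ \Omega,\ Ab,\ A\Omega,\ \dots,\ A^Rb,\ A^R\Omega\,].
$$
These generators can be computed in $R$ passes.

**Proposition 2.2 (Krylov approximation).** *Let $A$ be admissible, and let $1\le t\le r$. Let $\Omega\in\mathbb R^{n\times3w}$ be standard normal, where $wt\ge6\,d_{2r}(\tau)$. There is a random vector $x\in\mathcal K_{r+t-1}$ such that*
$$
\mathbb E\|b-A_\mu x\|^2\le4.25\,\rho(16\tau)^{2r}\|b\|^2,\qquad
\mathbb E\|x_\star-x\|_{A_\mu}^2\le4.25\,\rho(16\tau)^{2r}\|x_\star\|_{A_\mu}^2 .
$$

The proof is in Appendix A.2. A Chebyshev polynomial reduces the components of $b$ at small eigenvalues. The vectors $A^r\Omega,\dots,A^{r+t-1}\Omega$ cancel the remaining components. The noise that this cancellation introduces is measured by $d_{2r}(\tau)$.

After $2r$ steps, block CG minimizes the energy error over $\mathcal K_{2r-1}$. Taking $t=r$ therefore gives a convergence bound.

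**Corollary 2.3 (Block CG).** *Let $A$ be admissible, and let $\Omega\in\mathbb R^{n\times3w}$ be standard normal, where $wr\ge6\,d_{2r}(\tau)$. Then $2r$ steps of block CG with starting block $[b,\Omega]$ solve (1.1) with root-mean-square relative energy error at most $3\rho(16\tau)^r$.*

### 2.3. History

Sums of high powers of the trailing eigenvalues are familiar from the analysis of subspace iteration [10]. Small-block Krylov methods for low-rank approximation were analyzed in [3, 12], with bounds that involve eigenvalue gaps. The freedom to choose $q$ is what removes the gaps from Lemma 2.1.

## 3. The solver

### 3.1. Overview

Minimizing the residual over $\mathcal K_R$ would ordinarily take $R+1$ passes. We save the last one by sketching the least-squares problem, as in sketched GMRES [14]. Since $A$ is symmetric, the sketch can be collected in the first pass.

**Algorithm 1 (Sketched block Krylov solver).**

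**Input:** Right-hand side $b$, regularization $\mu$, number of passes $R$, block parameter $w$.

1. Set $D=(R+1)(3w+1)$. Draw independent standard normal matrices $\Omega\in\mathbb R^{n\times3w}$ and $\Psi\in\mathbb R^{n\times(2D+1)}$.
2. Compute the generators of $\mathcal K_R$ in $R$ passes. In the first pass, also compute $A\Psi$.
3. Return $\hat x\in\operatorname{argmin}_{x\in\mathcal K_R}\|\Psi^Tb-(A\Psi+\mu\Psi)^Tx\|$.

Apart from the budget, the algorithm needs no information about the profile or the threshold.

### 3.2. Proof of Theorem 1.1, part 1

Run Algorithm 1 with $R=r+t-1$ and $w=\lceil6d/t\rceil$. The number of matvecs is
$$
R(3w+1)+2D+1\le3D\le6r(18d/t+4).
$$

Condition on $\Omega$. Let $Q$ be an orthonormal basis for $A_\mu\mathcal K_R$, with $D'\le D$ columns. The optimal residual is $e=(I-QQ^T)b$, and
$$
\|b-A_\mu\hat x\|^2=\|e\|^2+\|(\Psi^TQ)^\dagger\Psi^Te\|^2 .
$$
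Since $Q^Te=0$, the factors $\Psi^TQ$ and $\Psi^Te$ are independent. By fact (G2) in Appendix B.1, the last term has mean $\|e\|^2D'/(2D-D')\le\|e\|^2$. Proposition 2.2 now gives
$$
\mathbb E\|b-A_\mu\hat x\|^2\le8.5\,\rho(16\tau)^{2r}\|b\|^2 .
$$
Markov's inequality completes the proof. ∎

## 4. Lower bounds

The quantity $d_{2r}(\tau)$ can be large because many eigenvalues are comparable to or larger than $\tau$. It can also be large because there is a very long tail of small eigenvalues. We construct a hard problem for each situation.

### 4.1. Many eigenvalues above the threshold

**Proposition 4.1.** *Suppose $1\le r\le m$, $n>100m$, and $\lambda_{100m+1}\ge\tau$. Then*
$$
\mathcal E(r,m)\ge c\,\min\{1,\lambda_1/\mu\}\,\rho(c\tau)^r .
$$

The proof is in Appendix A.3. As in [1], we use the fact that a Wishart matrix retains a Wishart Schur complement under adaptive queries. We then follow the Galerkin residual from pass to pass. A pass shrinks this residual at a limited rate, no matter how much of the budget it consumes.

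### 4.2. A long tail of small eigenvalues

For the second construction, we confine the output of an arbitrary algorithm to a block Krylov space. Reductions of this kind are due to Chewi et al. [5]. The version below follows Shamir's argument [15, Lemma 4], with the depth counted in passes.

**Lemma 4.2 (Krylov reduction).** *Fix a diagonal psd matrix $\Lambda$ and a unit vector $\beta$. Let $U$ be a Haar orthogonal matrix. Run an algorithm with $r$ passes and $m$ matvecs on $A=U\Lambda U^T$ and $b=U\beta$. On an extended probability space, there is a standard normal matrix $G\in\mathbb R^{n\times(m+1)}$ such that almost surely*
$$
U^T\hat x\in\operatorname{range}\,[\,\beta,\ G,\ \Lambda\beta,\ \Lambda G,\ \dots,\ \Lambda^r\beta,\ \Lambda^rG\,].
$$

See Appendix B.2 for the proof.

**Proposition 4.3.** *There is an absolute constant $C_1$ with the following property. Suppose that $1\le r\le m$, that $\tau\le\min\{\lambda_{r+2},\mu r^2\}$, and that $d_{2r}(\tau)\ge C_164^rm$. Then*
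$$
\mathcal E(r,m)\ge\tfrac1{18}\min\{1,\lambda_{r+2}/\mu\}\,\rho(\tau/2)^r .
$$

The proof is in Appendix A.4. We support $b$ on $r+2$ eigenvectors, which is one more than its own Krylov space can resolve. Any further progress must come from random vectors, and $r$ passes cannot remove their components in the tail.

### 4.3. Proof of Theorem 1.1, part 2

We first make two reductions. Neither decreases $d$ or violates the hypothesis $\lambda_{r+2}\ge\tau$.

If $r>m$, discard the empty passes and replace $r$ by $m$. The resulting conclusion is stronger. Next, if $\tau>r^2$, replace $\tau$ by $r^2$. By (1.2), $\rho(cr^2)^r\ge e^{-2/\sqrt c}$, so this changes only the constant in the conclusion. We may therefore assume $r\le m$ and $\tau\le r^2$.

If more than $100m$ profile values are at least $\tau/8$, apply Proposition 4.1 at threshold $\tau/8$.

Otherwise, these values contribute at most $100m\le d/2$ to $d$, provided that $c\le1/200$. The values below $\tau/8$ contribute the rest. Consequently,
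$$
d_{2r}(\tau/8)\ge64^r\sum_{\lambda_j<\tau/8}(\lambda_j/\tau)^{2r}\ge64^r\,d/2\ge C_164^rm,
$$
provided that $c\le1/(2C_1)$. Apply Proposition 4.3 at threshold $\tau/8$. ∎

## 5. Applications

### 5.1. A fixed number of passes

Let $M(r,\epsilon)$ be the smallest integer $m\ge1$ with $\mathcal E(r,m)\le\epsilon$.

**Corollary 5.1.** *There is an absolute constant $C$ such that, whenever $\lambda_{r+2}\ge\mu$ and $\epsilon\le C^{-r}$,*
$$
C^{-r}\,d_{2r}(\mu\epsilon^{1/r})\le M(r,\epsilon)\le C^r\,d_{2r}(\mu\epsilon^{1/r}).
$$

*Proof.* For the upper bound, use Theorem 1.1 with $t=1$ and $\tau=\epsilon^{1/r}/20$. Then $5\rho(16\tau)^r\le\epsilon$.

For the lower bound, use $\tau=12\epsilon^{1/r}/c^2$, which is at most one when $C$ is large enough. Then $c\rho(c\tau)^r\ge c(2/c)^r\epsilon>\epsilon$.

To finish, note that $d_{2r}(\epsilon^{1/r})\ge1$ and that $d_{2r}(\tau/K)\le K^{2r}d_{2r}(\tau)$ for $K\ge1$. ∎

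Under these hypotheses, the optimal one-pass cost is $\Theta(d_2(\epsilon\mu))$. Thus the sketch size $O(d_1(\epsilon\mu))$ of [9, Theorem 4.2] can be improved from order one to order two by a different method, and no further.

### 5.2. Dimension-free cost

**Corollary 5.2.** *Fix $\mu>0$, an integer $r\ge1$, and an infinite sequence $\lambda_1\ge\lambda_2\ge\dots>0$. In dimension $n$, use its first $n$ terms as the profile. Then $\sup_nM(r,\epsilon)<\infty$ for every $\epsilon>0$ if and only if $\sum_j\lambda_j^{2r}<\infty$.*

*Proof.* If the sum converges, $d_{2r}(\tau)$ is bounded in $n$ for each $\tau$. Apply part 1 of Theorem 1.1 with $t=1$ and $\tau$ small.

If the sum diverges, then $d_{2r}(\lambda_{r+2})\to\infty$. Part 2 supplies an $\epsilon_0>0$, independent of $m$, such that $\mathcal E(r,m)\ge\epsilon_0$ for each $m$ and all sufficiently large $n$. ∎

Each additional pass therefore strictly enlarges the family of profiles with dimension-free cost. A bounded value of $d_{\rm eff}(\mu)$ requires the stronger condition $\sum_j\lambda_j<\infty$.

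### 5.3. When only the effective dimension is known

If the only assumption is a bound on $d_{\rm eff}(\mu)$, the Nyström approximation attains the whole optimal trade-off, up to constants in the budget and the rate.

**Corollary 5.3.** *Let $1\le d\le m$, $1\le r\le m$, and $n>100m$. Consider all psd matrices with $d_{\rm eff}(\mu)\le d$, and require success probability $1/2$.*

1. *No algorithm with $r$ passes and $m$ matvecs guarantees a relative residual below $(cd/m)^r$.*
2. *Iterative refinement with a randomized Nyström approximation guarantees $(52d/m)^r$ with $r$ passes and at most $4m+1$ matvecs.*

*Proof.* For part 1, apply Proposition 4.1 to the profile with $\lambda_1=1$, followed by $100m$ values equal to $d/(200m)$ and then zeros. Every admissible matrix has effective dimension at most $1/2+d/2\le d$.

For part 2, put $\gamma=d/m\le1$, so that $d_{\rm eff}(\gamma)\le d_{\rm eff}(1)/\gamma\le m$. A Gaussian Nyström approximation $\hat A$ with sketch size $2\lceil1.5m\rceil+1\le3m+2$ satisfies $\mathbb E\|A-\hat A\|\le26\gamma$ [9, proof of Theorem 5.1].

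Set $x_0=0$ and $x_{i+1}=x_i+(\hat A+I)^{-1}(b-A_\mu x_i)$. Each step multiplies the residual by $(\hat A-A)(\hat A+I)^{-1}$. This matrix has norm at most $52\gamma$ with probability at least $1/2$. After the sketch, computing $x_r$ takes $r-1$ further matvecs. ∎

## 6. Conclusion

The effective dimension of order $2r$ governs the cost of solving a regularized system in $r$ passes. The guarantees of [9] have the right form when only $d_{\rm eff}(\mu)$ is known. For slowly decaying profiles, they can be improved by a power of $n$.

Our lower bounds concern the worst matrix under a profile, and individual matrices can be easier. We have not optimized the constants or studied rounding errors. We also leave open whether the factor $r$ in the matvec count is necessary when $r$ is large and no extra passes are allowed.

## Appendix A. Proofs of main results

We use the standard facts (G1)–(G3) recorded in Appendix B.1.

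### A.1. Proof of Lemma 2.1

Split $G=[G_1,G_2,G_3]$ into blocks of width $w$, and let $g_{aj}\in\mathbb R^w$ be row $j$ of $G_a$. Put $v(\xi)=(1,\xi,\dots,\xi^{t-1})^T$. Row $j$ of
$$
K_a=[G_a,\ \Xi G_a,\ \dots,\ \Xi^{t-1}G_a]
$$
is $v(\xi_j)\otimes g_{aj}$. Let $\Pi_a$ be the orthogonal projector onto $\ker K_a$.

**Step 1: Choosing a polynomial.** Define a symmetric $t\times t$ matrix $N_a$ by
$$
v^TN_av=\operatorname{tr}\big[(v\otimes I_w)^T\Pi_a(v\otimes I_w)\big]\qquad(v\in\mathbb R^t).
$$
Then $0\preceq N_a\preceq wI$ and $\operatorname{tr}(wI-N_a)=\operatorname{rank}K_a\le wt/6$. Hence fewer than $t/3$ eigenvalues of $N_a$ lie below $w/2$.

For each $a$, consider the spectral subspace of $N_a$ for eigenvalues at least $w/2$. The three codimensions sum to less than $t$, so these subspaces share a unit vector $u$. Choose $u$ as a measurable function of $(\Pi_1,\Pi_2,\Pi_3)$, and set $f(\xi)=u^Tv(\xi)$. Since $N_a\succeq\frac w2uu^T$,
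$$
v(\xi)^TN_av(\xi)\ge\tfrac w2f(\xi)^2\qquad(\xi\in\mathbb R,\ a=1,2,3). \tag{A.1}
$$

**Step 2: Normalizing the polynomial.** Factor $f(\xi)=\alpha\prod_i(\xi-\omega_i)$ over $\mathbb C$, and define
$$
q(\xi)=\prod_{|\omega_i|\ge1/2}\big(1-\xi/|\omega_i|\big).
$$
Clearly $q(0)=1$ and $|q|\le1$ on $[0,1]$. We also have $1\le\|u\|_1\le|\alpha|\prod_i(1+|\omega_i|)$.

For $\xi\ge1$, the ratio $|\xi-\omega_i|/(1+|\omega_i|)$ is at least $1/3$ when $|\omega_i|<1/2$. It is at least $\frac13\big|1-\xi/|\omega_i|\big|$ otherwise. Therefore,
$$
|q(\xi)|\le3^{t-1}|f(\xi)|\qquad(\xi\ge1). \tag{A.2}
$$

**Step 3: Reaching one coordinate.** Let $\Pi_{aj}$ project onto the orthogonal complement of all rows of $K_a$ except row $j$. Set
$$
z_{aj}=\Pi_{aj}\big(v(\xi_j)\otimes g_{aj}\big),\qquad
M_{aj}=(v(\xi_j)\otimes I_w)^T\,\Pi_{aj}\,(v(\xi_j)\otimes I_w).
$$
Stack $z_{1j},z_{2j},z_{3j}$ into a vector $z_j$. Then $[K_1,K_2,K_3]z_j$ is the $j$th standard basis vector multiplied by
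$$
\|z_j\|^2=\sum_ag_{aj}^TM_{aj}g_{aj}.
$$

Since $\Pi_{aj}\succeq\Pi_a$, inequality (A.1) gives $\operatorname{tr}M_{aj}\ge\frac w2f(\xi_j)^2$. Thus, whenever $f(\xi_j)\ne0$, all three traces are positive and
$$
\frac{f(\xi_j)^2}{\|z_j\|^2}\le\frac2w\left(\sum_{a=1}^3\frac{g_{aj}^TM_{aj}g_{aj}}{\operatorname{tr}M_{aj}}\right)^{-1}.
$$

The matrices $M_{aj}$ do not depend on row $j$ of $G$. Condition on the other rows, and suppose the three traces are positive. The three fractions are then independent, and each is a convex combination of $\chi^2_1$ variables. Their sum is almost surely positive and is a convex combination of $\chi_3^2$ variables. By Jensen's inequality, its reciprocal has mean at most $\mathbb E[1/\chi_3^2]=1$. Hence
$$
\mathbb E\big[f(\xi_j)^2/\|z_j\|^2\,;\ f(\xi_j)\ne0\big]\le2/w. \tag{A.3}
$$

**Step 4: Combining the coordinates.** Define
$$
\mathbf c=\sum_{j:\ y_jq(\xi_j)\ne0}y_j\,q(\xi_j)\,\frac{z_j}{\|z_j\|^2}.
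$$
Every index in the sum has $\xi_j\ge1$, so (A.2) ensures that $f(\xi_j)\ne0$. The sum is therefore well defined almost surely, and $[K_1,K_2,K_3]\mathbf c=q(\Xi)y$. Regroup the entries of $\mathbf c$ by degree to obtain $c_0,\dots,c_{t-1}$.

Negating row $j$ of $G$ preserves the distribution of $G$, all the projectors, and $q$. It negates $z_j$ and fixes every other $z_i$. The cross terms in $\mathbb E\|\mathbf c\|^2$ therefore vanish. Bound the diagonal terms using (A.2) and (A.3). ∎

### A.2. Proof of Proposition 2.2

By rotational invariance of $\Omega$, assume $A=\operatorname{diag}(a_j)$. Put $d=d_{2r}(\tau)$ and
$$
\Xi=\operatorname{diag}(\xi_j)=\frac{A+I}{1+4\tau},\qquad
\phi(a)=\eta\,T_r\Big(1-\frac a{8\tau}\Big),\qquad \eta=\frac1{T_r(1+1/(8\tau))}.
$$
Then $\phi(-1)=1$ and $\eta\le2\rho(16\tau)^r$. Since $|T_r(z)|\le\max\{1,2|z|\}^r$, with $|T_r|\le1$ on $[-1,1]$, we have
$$
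|\phi(a)|\le\eta\max\{1,a/(4\tau)\}^r\qquad(a\ge0).
$$

The set $J=\{j:a_j>\tau\}$ has at most $d$ elements. For $j\in J$, define
$$
y_j=\frac{\phi(a_j)\,b_j}{\xi_j\,(a_j/\tau)^r}\quad\text{if }a_j\ge4\tau,\qquad y_j=0\quad\text{otherwise}.
$$
The nonzero entries have $\xi_j\ge1$. Thus, for $s\in\{0,1\}$,
$$
\|y\|^2\le16^{-r}\eta^2\sum_j\xi_j^{-s}b_j^2 .
$$

Apply Lemma 2.1 to the coordinates in $J$, with $G$ formed from the corresponding rows of $\Omega$. Using the resulting $q$ and $c_i$, set
$$
e=q(\Xi)\phi(A)b-\Xi\,(A/\tau)^r\sum_{i<t}\Xi^i\Omega c_i .
$$
As polynomials in $A$, the factor multiplying $b$ equals one at $-1$, and the factors multiplying $\Omega$ vanish there. All have degree at most $r+t$. It follows that $e=b-A_\mu x$ for some $x\in\mathcal K_{r+t-1}$.

The coordinates of $e$ fall into three groups.

- If $a_j\ge4\tau$, then $e_j=0$.
- If $\tau<a_j<4\tau$, the second term vanishes, so $|e_j|\le\eta|b_j|$.
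- If $a_j\le\tau$, row $j$ of $\Omega$ is independent of $q$ and the $c_i$. Since $0<\xi_j\le1$,
$$
\mathbb Ee_j^2\le\eta^2b_j^2+\xi_j^2\,(a_j/\tau)^{2r}\,t\;\mathbb E\sum_{i<t}\|c_i\|^2 .
$$

We have $\sum_{j\notin J}(a_j/\tau)^{2r}\le d\le wt/6$. Summing over the coordinates gives
$$
\mathbb E\sum_j\xi_j^{-s}e_j^2\le\eta^2\Big(1+\frac{t^2\,9^{t-1}}{3\cdot16^{r}}\Big)\sum_j\xi_j^{-s}b_j^2 .
$$
The sequence $t^29^{t-1}16^{-t}$ is largest at $t=3$ and $t=4$, where it is below $0.18$. Since $t\le r$, the parenthesis is at most $1.06$. The choices $s=0$ and $s=1$ give the two claims. ∎

### A.3. Proof of Proposition 4.1

**Step 1: A Wishart matrix with a controlled spectrum.** Set $\nu=100m$ and $N=\nu+h$, where
$$
h=2+\big\lceil C_0\,\nu\,(\tau^{-1/2}+\tau^{-2})\big\rceil .
$$
Let $X\in\mathbb R^{\nu\times N}$ be standard normal. With probability at least $0.99$, its squared singular values lie in a deterministic interval $[s,\kappa s]$, as follows.

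- If $h\ge16\nu$, fact (G1) confines the singular values to $\sqrt N\pm2\sqrt\nu$. This gives $\kappa\le1+32\sqrt{\nu/h}\le1+32\tau/\sqrt{C_0}$.
- If $h<16\nu$, facts (G1) and (G2) confine them to $[\,h/(200e\sqrt N),\,3\sqrt N\,]$. This gives $\kappa\le C(\nu/h)^2\le C\tau/C_0^2$.

Fix $C_0$ large enough. Then $W=XX^T/s$ satisfies
$$
I\preceq W\preceq(1+\tau/2)I\qquad\text{with probability at least }0.99. \tag{A.4}
$$

Let $z$ be an independent uniform unit vector in $\mathbb R^\nu$. By (G3), the variable $\zeta=z^TW^{-1}z$ has the law of $s/\chi^2_{h+1}$. Let $\zeta_0$ be its median. By (A.4), $(1+\tau/2)^{-1}\le\zeta_0\le1$.

**Step 2: The instance.** On $\mathbb R\oplus\mathbb R^\nu$, define
$$
A+I=\begin{bmatrix}1&0\\0&W\end{bmatrix}+\gamma\,vv^T,\qquad
v=\begin{bmatrix}\sqrt{\zeta_0}\\ z\end{bmatrix},\qquad
b=\begin{bmatrix}1\\0\end{bmatrix},\qquad \gamma=\lambda_1/4 .
$$
Pad $A$ and $b$ with zeros to dimension $n$. On the event (A.4), $A$ is psd and its largest eigenvalue is at most $\tau/2+\lambda_1/2\le\lambda_1$. Its other eigenvalues are at most $\tau/2$, and its rank is at most $\nu+1$. So $A$ is admissible.

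Write $y=W^{-1}z$. By the Sherman–Morrison formula, the $\mathbb R^\nu$ block of $x_\star$ equals $-\alpha y$, where
$$
\alpha=\frac{\gamma\sqrt{\zeta_0}}{1+\gamma(\zeta_0+\zeta)} .
$$
Let $\hat y$ be the same block of the output $\hat x$. On the event (A.4),
$$
\|b-A_\mu\hat x\|\ge\|\hat x-x_\star\|_{A_\mu}\ge\|\hat y+\alpha y\|_W . \tag{A.5}
$$

**Step 3: The unobserved Schur complement.** Fix the algorithm's random choices, and enforce its budget on every input. Given $z$, each matvec with $A$ can be simulated by one with $W$. We will add some queries, including a final pass numbered $r+1$.

Let $V_i$ be an orthonormal basis for the span of the $W$-queries in the first $i$ passes, with $m_i$ columns. Let $\mathcal F_i$ contain $z$ and the answers to these queries. Define
$$
S_i=W-WV_i(V_i^TWV_i)^{-1}V_i^TW,\qquad
g_i=S_iy=z-WV_i(V_i^TWV_i)^{-1}V_i^Tz .
$$
The Galerkin residual $g_i$ is $\mathcal F_i$-measurable and orthogonal to $V_i$. For $1\le i\le r$, add $g_i$ to the queries of pass $i+1$. Also add $\hat y$ to pass $r+1$. Then $m_{r+1}\le m+r+1\le3m$.

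Regard $S_i$ as an operator on $\operatorname{range}(V_i)^\perp$. Conditionally on $\mathcal F_i$,
$$
sS_i\sim\operatorname{Wishart}(\nu-m_i,\ N-m_i). \tag{A.6}
$$
This follows by induction. In a basis that begins with the new query directions, pass $i+1$ reveals exactly the first block column $(S_{11};S_{21})$ of $S_i$. The matrix $S_{i+1}$ is the corresponding Schur complement, so (G3) applies.

Since $\hat y\in\operatorname{range}(V_{r+1})$, the last norm in (A.5) satisfies
$$
\|\hat y+\alpha y\|_W^2\ge\alpha^2\,y^TS_{r+1}y=\alpha^2\,g_{r+1}^TS_{r+1}^{-1}g_{r+1}. \tag{A.7}
$$

**Step 4: The first pass.** The queries $V_1$ are independent of $z$. Decompose $z=z_\parallel+z_\perp$ relative to their span. Then $g_1=z_\perp-u$, where $u$ depends only on $W$ and $z_\parallel$ and is orthogonal to $V_1$.

Let $P_u$ be the orthogonal projector onto the span of $u$. We have
$$
\|g_1\|^2\ge1-\|z_\parallel\|^2-\|P_uz_\perp\|^2 .
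$$
Given $W$ and $z_\parallel$, the direction of $z_\perp$ is uniform. The two subtracted terms therefore have total mean at most $m/\nu+1/(\nu-m)<0.021$. By Markov's inequality, $\|g_1\|\ge1/2$ with probability at least $0.97$.

**Step 5: The later passes.** For $1\le i\le r$, the vector $g_i$ lies in the span of the new query directions of pass $i+1$. In the block notation of Step 3,
$$
g_{i+1}=-S_{21}S_{11}^{-1}g_i .
$$
By (G3), conditionally on $\mathcal F_i$, the ratio $\|g_{i+1}\|^2/\|g_i\|^2$ is a quotient $\chi^2_{\nu-m_{i+1}}/\chi^2_{N-m_{i+1}+1}$ of independent variables. Therefore,
$$
\mathbb E\left[\frac{\|g_i\|^2}{\|g_{i+1}\|^2}\,\middle|\,\mathcal F_i\right]
=1+\frac{h+3}{\nu-m_{i+1}-2}
\le1+\frac{2(h+3)}\nu
\le e^{12/\nu}\rho(c\tau)^{-2}.
$$
The last inequality uses the definition of $h$ and (1.2). Multiply over $i=1,\dots,r$ by the tower property, and recall that $r\le\nu/100$. Markov's inequality gives
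$$
\|g_{r+1}\|\ge c\,\rho(c\tau)^r\|g_1\|\qquad\text{with probability at least }0.99 .
$$

**Step 6: Completing the bound.** By (A.6) and (G3), the quotient $g_{r+1}^TS_{r+1}^{-1}g_{r+1}/\|g_{r+1}\|^2$ has the same law as $\zeta$. A chi-squared variable is within an absolute constant factor of its median with probability $0.99$, uniformly in the degrees of freedom. So this quotient is at least $c\zeta_0$, and $\zeta\le C\zeta_0$, each with probability at least $0.99$.

With probability at least $0.9$, all the preceding events hold. Then $A$ is admissible, and (A.5) and (A.7) yield
$$
\|b-A_\mu\hat x\|\ge c\,\frac{\gamma\zeta_0}{1+\gamma\zeta_0}\,\rho(c\tau)^r .
$$
Since $\tau\le\lambda_1$, we have $\gamma\zeta_0\ge\min\{1,\lambda_1\}/8$. Finally, average over the algorithm's random choices and condition on (A.4). Some admissible input must produce a residual this large with probability at least $0.9$. ∎

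### A.4. Proof of Proposition 4.3

Set $\theta=\max\{\tau,\min\{1,\lambda_{r+2}\}\}$, so that $\tau\le\theta\le\min\{\lambda_{r+2},r^2\}$. We construct $\Lambda=\operatorname{diag}(a_j)$ and a unit vector $\beta$.

**Step 1: The head.** Let $a_1,\dots,a_{r+2}$ be the extreme points of $T_{r+1}(1-2a/\theta)$ in $[0,\theta]$. Let $\ell_j$ be the values at $-1$ of their Lagrange basis polynomials. These values alternate in sign, so
$$
\sum_j|\ell_j|=T_{r+1}(1+2/\theta)\le\rho(\theta)^{-(r+1)} .
$$
Put $\beta_j^2=|\ell_j|/\sum_i|\ell_i|$ for $j\le r+2$, and $\beta_j=0$ otherwise.

If $\deg\pi\le r+1$ and $\pi(-1)=1$, then $\sum_j\ell_j\pi(a_j)=1$. The Cauchy–Schwarz inequality gives
$$
\|\pi(\Lambda)\beta\|\ge\rho(\theta)^{r+1}. \tag{A.8}
$$

**Step 2: The tail.** Divide the remaining indices into consecutive groups of size $B=36(r+1)(m+1)$. Set $a_j=0$ on an incomplete final group.

For a complete group $g$, let $\delta_g$ be the minimum of $\tau$ and the profile values in that group. Assign to the group the numbers $i\delta_g/r$ for $i=0,\dots,r$, each repeated $36(m+1)$ times. Since $a_j\le\lambda_j$ for every $j$, every rotation of $\Lambda$ is admissible.

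Let $Z=\sum_g(\delta_g/\tau)^{2r}$. The group following $g$ contributes at most $B(\delta_g/\tau)^{2r}$ to $d_{2r}(\tau)$. Hence $d_{2r}(\tau)\le r+2+B+BZ$. For a large enough absolute constant $C_1$, the hypothesis $d_{2r}(\tau)\ge C_164^rm$ implies
$$
Z\ge200\,(r+2)\,r^4\,36^r. \tag{A.9}
$$

**Step 3: The form of the residual.** Apply Lemma 4.2, and write $G_j$ for row $j$ of $G$. Coordinate $j$ of the rotated residual $U^T(b-A_\mu\hat x)$ has the form
$$
\pi(a_j)\beta_j-(1+a_j)u_j,\qquad u_j=\langle G_j,P(a_j)\rangle .
$$
Here $\deg\pi\le r+1$ and $\pi(-1)=1$, while $P$ is an $\mathbb R^{m+1}$-valued polynomial of degree at most $r$.

Let $\epsilon$ be the norm of the residual. Since $\beta$ vanishes on the tail, (A.8) yields
$$
\epsilon\ge\|u_{\rm tail}\|,\qquad \epsilon\ge\rho(\theta)^{r+1}-(1+\theta)\|u_{\rm head}\| . \tag{A.10}
$$

**Step 4: The tail controls the head.** The polynomial $P$ may depend on $G$, so we prove a bound that holds for all $P$ simultaneously. Write $\|P\|_\infty=\max_{[0,\theta]}\|P(a)\|$.

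Each group determines $r+1$ blocks of rows of $G$, one for each of its nodes $i\delta_g/r$. Call the group *good* if every block has smallest singular value at least $\sqrt{m+1}$. By (G1), a group fails to be good with probability at most $2(r+1)e^{-8(m+1)}<10^{-3}$.

By Markov's inequality, the following two statements hold together with probability at least $0.98$:
$$
\sum_{g\text{ good}}(\delta_g/\tau)^{2r}\ge Z/2,\qquad \sum_{j\le r+2}\|G_j\|^2\le100(r+2)(m+1).
$$

If $\delta_g>0$, Lagrange interpolation at the nodes of group $g$ gives
$$
\|P\|_\infty\le\Big(\frac{r\theta}{\delta_g}\Big)^r\sum_{i=0}^r\frac{\|P(i\delta_g/r)\|}{i!\,(r-i)!}
\le\Big(\frac{6\theta}{\delta_g}\Big)^r\max_i\|P(i\delta_g/r)\| .
$$
Consequently,
$$
\|u_{\rm tail}\|^2\ge(m+1)\,\frac Z2\Big(\frac\tau{6\theta}\Big)^{2r}\|P\|_\infty^2,\qquad
\|u_{\rm head}\|^2\le100(r+2)(m+1)\|P\|_\infty^2 .
$$
Together with (A.9), these bounds imply $\|u_{\rm head}\|\le r^{-2}(\theta/\tau)^r\|u_{\rm tail}\|$.

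**Step 5: Completing the bound.** Insert the last estimate into (A.10), and use $1+\theta\le2r^2$. With probability at least $0.98$,
$$
\epsilon\ge\tfrac13\,\rho(\theta)^{r+1}(\tau/\theta)^r .
$$
If $\tau\ge1$, then $\theta=\tau$, and the right-hand side is at least $\rho(\tau)^r/18$.

If $\tau<1$, then $\theta=\min\{1,\lambda_{r+2}\}$. By (1.2), the right-hand side is at least $\frac\theta{18}(\tau/6)^r\ge\frac\theta{18}\rho(\tau/2)^r$.

By averaging, some fixed rotation $U$ produces a residual this large with probability at least $0.98$. ∎

## Appendix B. Additional results

### B.1. Facts about Gaussian matrices

Let $X\in\mathbb R^{k\times N}$ be standard normal, with $k\le N$. The law of $XX^T$ is denoted by $\operatorname{Wishart}(k,N)$. It is invariant under orthogonal conjugation.

**(G1)** [6, Theorem II.13]. For $u\ge0$, all singular values of $X$ lie within $\sqrt k+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$.

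**(G2)** [10, Proposition 10.2]. If $N\ge k+2$, then $\mathbb E\|X^\dagger\|_F^2=k/(N-k-1)$. If also $k\ge2$, then $\mathbb E\|X^\dagger\|\le e\sqrt N/(N-k)$.

**(G3)** [13, Theorems 3.2.10 and 3.2.12]. Let $S\sim\operatorname{Wishart}(k,N)$. For a fixed unit vector $u$, we have $u^TS^{-1}u\sim1/\chi^2_{N-k+1}$. If $S$ is partitioned with a leading $j\times j$ block, then:

- $S_{11}\sim\operatorname{Wishart}(j,N)$;
- given $S_{11}$, the matrix $S_{21}S_{11}^{-1/2}$ is standard normal;
- $S_{22}-S_{21}S_{11}^{-1}S_{12}\sim\operatorname{Wishart}(k-j,N-j)$, independently of $(S_{11},S_{21})$.

### B.2. Proof of Lemma 4.2

Fix the algorithm's random choices. We expose $U$ gradually, maintaining a subspace $\mathcal L$ on which $U$ is known. Initially $\mathcal L=\operatorname{span}\{\beta\}$.

Given everything exposed so far, $U$ is a uniformly random isometry from $\mathcal L^\perp$ onto $(U\mathcal L)^\perp$. By invariance of Haar measure, this property persists when we expose $Uy$ or $U^Tv$ for a vector determined by the past and enlarge $\mathcal L$ accordingly.

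At the start of a pass, all its queries are determined. Process them one at a time, before exposing any answer. For a query $v$, let $v_\perp$ be its component orthogonal to $U\mathcal L$.

If $v_\perp\ne0$, expose $\omega=U^Tv_\perp/\|v_\perp\|$, which is uniform on the unit sphere of $\mathcal L^\perp$. Independently draw a $\chi$ variable $\sigma$ with $\dim\mathcal L^\perp$ degrees of freedom and a standard normal vector $g'$ in $\mathcal L$. Then $g=\sigma\omega+g'$ is standard normal given the past. Append $g$ to $G$, and replace $\mathcal L$ by
$$
\mathcal L+\operatorname{span}\{\omega\}=\mathcal L+\operatorname{span}\{g\}.
$$
If $v_\perp=0$, append an independent standard normal column to $G$. In either case, $U^Tv\in\mathcal L$ afterward.

Once all queries of the pass have been processed, expose the answers $Av=U(\Lambda U^Tv)$, and add the vectors $\Lambda U^Tv$ to $\mathcal L$. By induction, after $i$ passes, $\mathcal L$ is contained in the span of the columns of $\Lambda^j[\beta,G]$ for $0\le j\le i$.

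Finally, process $\hat x$ as one more query, without exposing an answer. If necessary, pad $G$ with independent standard normal columns until it has $m+1$. Each column is standard normal given the earlier ones, so $G$ is standard normal. Since $U^T\hat x\in\mathcal L$, the claimed containment holds. ∎
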